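# Beyond Proportional Hazards: The Minimax Rate for Subject-Specific Survival over Composite Hölder Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A survival probability is usually easier to estimate than a hazard, because integration removes time from the dimension of the problem. We show that this rule fails for the composite Hölder log-hazards of the FLEXI–Haz model of Ben Arie and Gorfine (2025). Suppose that each first-layer function involves time and $v$ covariates and has effective smoothness $s$. When the first layer determines the rate, the hazard is estimable at rate $n^{-s/(2s+v+1)}$, and the usual rule predicts $n^{-s/(2s+v)}$ for the survival of a new subject. The prediction is correct for $s<v/2$. For $s>v/2$, under an explicit condition on the outer layers, the minimax rate is instead
$$n^{-(s+1/4)/(2s+v+1)}.$$
The upper and lower bounds agree up to constants. We deduce the optimal length of confidence intervals with marginal coverage, and the number of covariate profiles beyond which borrowing across profiles improves the worst-case rate.

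*Keywords:* Compositional structure, Lower bounds, Metric entropy, Right censoring.

## 1 Introduction

Much of the theory of deep survival models assumes that the log-hazard is a composition of low-dimensional Hölder functions. Such classes were studied outside survival analysis by Juditsky et al. (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020). Zhong et al. (2022) used them in a proportional hazards (PH) model. Ben Arie and Gorfine (2025), henceforth BG, let time enter the composition. They estimate the log-hazard at the usual composite rate $\gamma_n$, up to a factor $\log^2 n$. They also obtain root-$n$ intervals for a new subject's survival when the adjustment covariates have finite support, and leave general covariate distributions as a direction for further work.

Integrating their estimator gives survival probabilities at rate $\gamma_n\log^2n$, and one expects to do better. Under ordinary smoothness assumptions, rates for conditional distribution functions depend only on the covariate dimension (Beran, 1981; Brunel et al., 2010). This suggests a rate $\gamma_n^-$, obtained from $\gamma_n$ by not counting time. However, an integral of composite functions need not be composite. Recent inference results avoid this difficulty by assuming PH (Ghosal et al., 2026a), or by placing the composite assumption on the target at each fixed time (Ghosal et al., 2026b). To our knowledge, the optimal rate for survival under a composite hazard has not been determined.

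### 1.1 Contribution 1: A New Minimax Exponent

We find that the optimal rate can lie strictly between $\gamma_n^-$ and $\gamma_n$. In one class built from Lipschitz time-varying effects of single covariates, the rates are as follows.

| Target | Rate |
|---|---|
| Hazard | $n^{-1/4}$ |
| Survival | $n^{-5/16}$ |
| Survival under PH | $n^{-1/3}$ |

The main step is the lower bound. Its hazards oscillate in the covariates at a random frequency that changes over time. The digits of the frequency are attached to the nodes of a tree, which keeps the first layer smooth while concealing the frequency from the data.

The second-moment analysis is inspired by the detection bounds of Arias-Castro et al. (2008), which use the unpredictable paths of Benjamini et al. (1998). The upper bound adapts ideas from the entropy theory of convex hulls (Carl et al., 1999), balancing weights (Hirshberg and Wager, 2021) and minimum-distance selection (Yatracos, 1985).

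### 1.2 Contribution 2: Limits of Subject-Specific Inference

BG assess coverage jointly over the training sample and the new subject's covariates. For continuous covariates, we determine the shortest worst-case length compatible with this form of coverage.

BG also suggest that a shared representation is useful when there are many sparsely populated profiles. With $J$ equally likely profiles, their variance formula gives a standard error of order $\sqrt{J/n}$. We determine how fast $J$ must grow before any method can improve on this order for all designs. In the example above, the threshold is $n^{3/8}$.

## 2 Model Formulation

Let $U$ and $C$ be the event and censoring times, with follow-up ending at time 1. The covariates are $V=(X,Z)\in[0,1]^d\times\mathcal Z$, where $\mathcal Z\subset\mathbb R^p$ is compact. We observe $n$ independent copies of $(T,\Delta,V)$, where $T=\min(U,C,1)$ and $\Delta=1\{U\le \min(C,1)\}$. Write $Y(u)=1\{T\ge u\}$ and $N(u)=\Delta1\{T\le u\}$. The hazard is
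$$\lambda_o(u,V)=\exp\{\theta_o^\top Z+g_o(u,X)\}. \tag{2.1}$$
Fix $t\in(0,1]$. For an independent covariate vector $V_0$, the target is
$$S_o(V_0)=e^{-H_o(V_0)},\qquad H_o(V)=\int_0^t\lambda_o(u,V)\,du.$$

### 2.1 Composite Hölder Class of $g_o$

We use BG's Hölder norm. It is the sum of the supremum norms of the derivatives of order less than $\alpha$ and the Hölder seminorms of the highest such derivatives.

Fix $q\ge1$, $M_0\ge1$, $M\ge M_0+2$ and $1\le v\le d$. The class $\mathcal H_v$ consists of the functions $g=g_q\circ\cdots\circ g_0$ on $[0,1]^{1+d}$ with the following properties.

- The map $g_\ell$ takes values in $[-M_0,M_0]^{d^*_{\ell+1}}$, which is the domain of the next layer, and $d^*_{q+1}=1$.
- Each component of $g_\ell$ has $\alpha_\ell$-Hölder norm at most $M$.
- Each component of $g_0$ depends on time and at most $v$ covariates. For $\ell\ge1$, each component of $g_\ell$ depends on at most $\tilde d_\ell$ inputs.

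As is usual for lower bounds, we exclude redundant dimensions by requiring
$$\tilde d_\ell\le\min(d,d_1^*,\dots,d_\ell^*),\qquad \ell\ge1. \tag{2.2}$$
For $v=d$, this is BG's class with $\tilde d_0=d+1$. For $v<d$, it is their class with $\tilde d_0=v+1$ and one first-layer argument reserved for time. Corollary 1(c) treats the case without this reservation.

### 2.2 Rates

Put $\tilde\alpha_\ell=\alpha_\ell\prod_{j>\ell}(\alpha_j\wedge1)$ and $s=\tilde\alpha_0$. The outer layers contribute the rate $\gamma_n'=\max_{\ell\ge1}n^{-\tilde\alpha_\ell/(2\tilde\alpha_\ell+\tilde d_\ell)}$. Define
$$\gamma_n=n^{-\frac{s}{2s+v+1}}\vee\gamma_n',\qquad \gamma_n^-=n^{-\frac{s}{2s+v}}\vee\gamma_n',\qquad \rho_n=n^{-\frac{s+1/4}{2s+v+1}}\vee\gamma_n^-.$$
The new term in $\rho_n$ exceeds $n^{-s/(2s+v)}$ exactly when $s>v/2$.

## 3 Estimation Procedure

Let $\nu$ be a known reference probability measure for $V$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and put $\|\lambda\|_t^2=\int_0^t\|\lambda(u,\cdot)\|^2du$.

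Let $\Lambda$ be the class of hazards (2.1) with $g\in\mathcal H_v$ and $\theta$ in a compact set $\Theta$. Let $\mathcal F=\{\lambda(u,\cdot):\lambda\in\Lambda,\ u\le t\}$ be the class of their time sections. All nets below are subsets of the set being covered.

Set $\epsilon=\rho_n$ if $s\ne v/2$, and $\epsilon=\rho_n\sqrt{\log n}$ otherwise. We split the sample in two and, at the cost of a constant, write $n$ for the size of each half. The constants $K_1,K_2,K_3$ are chosen sufficiently large, in that order.

### 3.1 Localization

Using the first half, let $\hat\lambda$ minimize
$$\sum_i\Big\{\int_0^tY_i(u)\lambda(u,V_i)^2du-2\int_0^t\lambda(u,V_i)\,dN_i(u)\Big\}$$
over a minimal supremum-norm $\gamma_n$-net of $\Lambda$. Let $\mathcal V$ be a minimal $\epsilon$-net, in $L^2(\nu)$, of
$$\Big\{\int_0^t\lambda(u,\cdot)\,du:\ \lambda\in\Lambda,\ \|\lambda-\hat\lambda\|_t\le K_1\gamma_n\Big\}. \tag{3.1}$$

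### 3.2 Estimation of the Survival of a New Subject

Now use the second half. Let $\mathcal F_\epsilon$ be a minimal supremum-norm $\epsilon$-net of $\mathcal F$, and let $\mathcal D=\mathcal V-\mathcal V$. For $\psi\in\mathcal D$ and $u\le t$, let $w^\psi(u)\in\mathbb R^n$ be the vector of least Euclidean norm satisfying
$$|w_i|\le K_2Y_i(u)|\psi(V_i)|,\qquad \max_{f\in\mathcal F_\epsilon}\Big|\frac1n\sum_iw_if(V_i)-\langle\psi,f\rangle\Big|\le K_3\epsilon(\|\psi\|+\epsilon). \tag{3.2}$$
If no such vector exists, set $w^\psi(u)=0$. Define
$$\hat L(\psi)=\frac1n\sum_i\int_0^tw_i^\psi\,dN_i,\qquad \hat H\in\arg\min_{H\in\mathcal V}\max_{\psi\in\mathcal D}\frac{|\hat L(\psi)-\langle\psi,H\rangle|}{\|\psi\|+\epsilon}, \tag{3.3}$$
and put $\hat S=e^{-\hat H}$. Neither the censoring law nor the covariate density is estimated.

## 4 Asymptotic Theory

### 4.1 Assumptions

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. Fix $\kappa\in(0,1)$.

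**A1.** $\theta_o\in\Theta$ and $g_o\in\mathcal H_v$.

**A2.** The law of $V$ has a density with respect to $\nu$ taking values in $[\kappa,1/\kappa]$.

**A3.** $U$ and $C$ are independent given $V$, and $\Pr(C\ge t\mid V)\ge\kappa$.

**A4.** There is a first index $\ell_1\ge1$ with $\alpha_{\ell_1}\le1$, and $\tilde d_{\ell_2}\ge2$ for some $\ell_2>\ell_1$. In addition, one of the following holds:

- (i) $\alpha_0>2+1/v$;
- (ii) $d\ge v+4$ and $\tilde d_{\ell_0}\ge9$ for some $1\le\ell_0<\ell_1$.

A4 is used only for the new lower bound. It asks for a layer that is at most Lipschitz, as an activation function may be, followed by a layer that can add two inputs. When $s>v/2$ and $v\ge5$, condition (i) holds automatically. Condition (ii) covers low-order effects, including $v=1$.

Let $\mathcal P(\nu)$ be the model defined by A1–A3, and let
$$\mathcal R_n(\nu)=\inf_{\hat S}\sup_{P\in\mathcal P(\nu)}\big[E_P\{\hat S(V_0)-S_o(V_0)\}^2\big]^{1/2}.$$

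Our lower bounds hold in a smaller model. Fix any $\theta_o\in\Theta$ and any censoring law satisfying A3. Let $V$ have law $\nu=\nu_X\otimes\nu_Z$, with $\nu_Z$ arbitrary, so that only $g_o$ is unknown. We call $r_n$ a *lower rate* if, for every $\delta>0$, there is $c_\delta>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\hat S}\sup_{g_o\in\mathcal H_v}\Pr\{|\hat S(V_0)-S_o(V_0)|>c_\delta r_n\}\ge\tfrac12-\delta. \tag{4.1}$$
This implies $\mathcal R_n(\nu)\gtrsim r_n$.

### 4.2 Asymptotic Results

The proofs are in Appendices A and B.

**Theorem 1.** *Under A1–A3, the estimator of Section 3 has root mean squared error $O(\rho_n)$ if $s\ne v/2$, and $O(\rho_n\sqrt{\log n})$ if $s=v/2$. The bounds are uniform over $\nu$ and $P\in\mathcal P(\nu)$.*

This improves on $\gamma_n$ by a power of $n$ whenever $\gamma_n'=o(\gamma_n)$. The next theorem shows that the improvement cannot go further.

**Theorem 2.** *Let $\nu_X$ be uniform on $[0,1]^d$. Then $\gamma_n^-$ is a lower rate. If $s>v/2$ and A4 holds, then $n^{-(s+1/4)/(2s+v+1)}$ is also a lower rate. Hence*
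$$\mathcal R_n(\nu)\asymp\rho_n$$
*whenever $s<v/2$, or $s>v/2$ and A4 holds.*

The hazards that give the new bound all have the same outer layers $g_1,\dots,g_q$, which depend on $n$. The bound therefore holds even when these layers are revealed.

**Corollary 1.** *Let $\nu_X$ be uniform on $[0,1]^d$.*

*(a) In the PH submodel, where $g_o(u,x)$ is a function of $u$ plus a function of $x$, the minimax rate is $\gamma_n^-$.*

*(b) If $v=d$ and $\alpha_\ell\ge\max(1,\alpha_0)$ for all $\ell\ge1$, the minimax rate is $\gamma_n^-$.*

*(c) If $v<d$ and first-layer components may use any $v+1$ coordinates of $(u,x)$, the minimax rate is $\gamma_n$.*

Part (a) identifies $\rho_n/\gamma_n^-$ as the price of nonproportionality. Part (b) shows that A4 cannot simply be omitted.

**Examples.** The table in Section 1.1 corresponds to $v=1$, $d\ge5$ and
$$\boldsymbol\alpha=(1,9,1,2),\qquad(\tilde d_1,\tilde d_2,\tilde d_3)=(9,1,2),\qquad(d_1^*,d_2^*,d_3^*)=(9,2,2).$$
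For an example with $v=d$, take $d=3$, $\boldsymbol\alpha=(3,1,2)$, $(\tilde d_1,\tilde d_2)=(1,2)$ and $d_1^*=d_2^*=2$. Then $\gamma_n=n^{-3/10}$, $\rho_n=n^{-13/40}$ and $\gamma_n^-=n^{-1/3}$.

## 5 Inference for Subject-Specific Survival

Throughout this section, either $s<v/2$, or $s>v/2$ and A4 holds. The proofs are in Appendix C.

### 5.1 Continuous $X$

Call a sequence of intervals $I_n(V_0)$ *valid* if
$$\liminf_n\inf_{P\in\mathcal P(\nu)}\Pr\{S_o(V_0)\in I_n(V_0)\}\ge1-\alpha.$$

**Theorem 3.** *Let $\nu_X$ be uniform on $[0,1]^d$ and let $0<\alpha<1/2$. There are valid intervals of length $O(\rho_n)$. Every valid sequence has maximal expected length $\gtrsim\rho_n$.*

BG's supplementary Theorem 7 is a root-$n$ statement at a fixed distribution, under high-level representer conditions. Theorem 3 gives the best order that is attainable uniformly over the model.

### 5.2 Finite-support $X$

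**Theorem 4.** *Let $J_n\to\infty$. There are uniform laws $\nu_X$ on at most $J_n$ points for which*
$$\min\{\sqrt{J_n/n},\ \rho_n\}$$
*is a lower rate. Consequently, the supremum of $\mathcal R_n(\nu)$ over all $\nu$ with at most $J_n$ values of $X$ is $o(\sqrt{J_n/n})$ if and only if $J_n/(n\rho_n^2)\to\infty$.*

## 6 Discussion

For composite hazards, integration over time may remove only part of a dimension. Once $s>v/2$, its worst-case benefit under A4 is a factor $h^{1/4}$, where $h=n^{-1/(2s+v+1)}$ is the resolution at which the first layer can be estimated.

Two cases remain open. At $s=v/2$, our bounds differ by $\sqrt{\log n}$. For $s>v/2$, outside A4 and Corollary 1(b), we show only that the rate lies between $\gamma_n^-$ and $\rho_n$.

Our estimator uses the parameters of the class and searches over exponentially large nets. We do not know whether a trained network attains $\rho_n$. Theorem 4 concerns worst-case designs, and borrowing may help earlier for favorably placed profiles.

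## Appendix A: Proof of the Upper Bound in Section 4

Write $\mathcal N(\delta,\mathcal S)$ for covering numbers in a Hilbert norm and $\mathcal N_\infty(\delta,\mathcal S)$ for those in the supremum norm. We use three standard facts.

**(F1)** A ball of $\alpha$-Hölder functions on a cube in $\mathbb R^m$ has $\log\mathcal N_\infty(\delta)\lesssim\delta^{-m/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**(F2)** Let $\mathbb G$ be the isonormal process on a finite-dimensional Hilbert space, and let $\mathcal S$ lie in the centered ball of radius $\gamma$. The Sudakov and Dudley inequalities (Boucheron et al., 2013, Chapter 13) give
$$\delta\sqrt{\log\mathcal N(\delta,\mathcal S)}\lesssim E\sup_{\mathcal S}|\mathbb G|\lesssim\int_0^\gamma\sqrt{\log\{2\mathcal N(y,\mathcal S)\}}\,dy.$$

**(F3)** A martingale $\mathcal M$ starting at zero, with jumps bounded by $b$, satisfies
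$$\Pr(|\mathcal M_t|\ge y,\ \langle\mathcal M\rangle_t\le\sigma^2)\le2\exp\{-y^2/(2\sigma^2+2by)\}$$
(van de Geer, 1995, Lemma 2.1). We also use Bernstein's inequality for independent sums, which has the same form.

Put $\beta=v/s$ and $\beta'=\max_{\ell\ge1}\tilde d_\ell/\tilde\alpha_\ell$.

**Lemma 1.** *Let $0<\delta\le1$.*

*(a) $\log\mathcal N_\infty(\delta,\Lambda)\lesssim\delta^{-(v+1)/s}+\delta^{-\beta'}$ and $\log\mathcal N_\infty(\delta,\mathcal F)\lesssim\delta^{-\beta}+\delta^{-\beta'}$.*

*(b) There are $\exp\{O(\delta^{-\beta'})\}$ subclasses of $\Lambda$ whose union approximates every member of $\Lambda$ uniformly within $\delta$. The time sections of each subclass have $\log\mathcal N_\infty(y)\lesssim y^{-\beta}$ for all $0<y\le1$.*

*Proof.* Layer $j$ is Hölder continuous with exponent $\alpha_j\wedge1$. Changing $g_\ell$ uniformly by $y$ therefore changes $g$ by $O(y^{\tilde\alpha_\ell/\alpha_\ell})$. Cover layer $\ell$ at a small multiple of the scale $\delta^{\alpha_\ell/\tilde\alpha_\ell}$. By (F1), this costs entropy $O(\delta^{-\tilde d_\ell/\tilde\alpha_\ell})$, where $\tilde d_0=v+1$. There are finitely many choices of active coordinates, and $\Theta$ costs $O(\log(2/\delta))$. This proves the first bound.

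For (b), freeze $(\theta,g_1,\dots,g_q)$ at each point of its net and let $g_0$ vary. A time section of a component of $g_0$ is a Hölder function of $v$ variables, so (F1) gives the exponent $\beta$. The second bound in (a) follows from (b). ∎

**Lemma 2.** *With probability at least $1-2e^{-n\gamma_n^2}$, we have $\|\hat\lambda-\lambda_o\|_t\le K_1\gamma_n$.*

*Proof.* Let $\Xi_\lambda$ be one subject's contrast at $\lambda$ minus its contrast at $\lambda_o$. Hazards in $\Lambda$ are uniformly bounded above and away from zero, so $\Xi_\lambda$ is bounded. The compensator identity and A2–A3 give
$$E\Xi_\lambda=E\int_0^tY(\lambda-\lambda_o)^2du\asymp\|\lambda-\lambda_o\|_t^2,\qquad E\Xi_\lambda^2\lesssim E\Xi_\lambda.$$
By Lemma 1, the net has log-cardinality $O(n\gamma_n^2)$. By Bernstein's inequality and a union bound, with the stated probability every empirical mean over the net is within $E\Xi_\lambda/2+O(\gamma_n^2)$ of $E\Xi_\lambda$. Comparing $\hat\lambda$ with the net point closest to $\lambda_o$ proves the claim. ∎

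The next lemma measures what integration gains.

**Lemma 3.** *Suppose $\mathcal S\subset L^2(\nu)$ has $\log\mathcal N(y,\mathcal S)\lesssim y^{-\beta}$ for $0<y\le1$. Let $0<\delta\le\gamma\le1$, and fix a measurable path $u\mapsto f_u^0$ in $L^2(\nu)$. Let $\mathcal C$ be the set of integrals $\int_0^tf_u\,du$ of measurable paths in $\mathcal S$ satisfying $\int_0^t\|f_u-f_u^0\|^2du\le\gamma^2$. Then*
$$\log\mathcal N(4\delta,\mathcal C)\lesssim(W/\delta)^2,\qquad W=\int_0^\gamma(y\vee\delta)^{-\beta/2}dy.$$

*Proof.* We may assume that $\mathcal C$ is nonempty. Let $\mathcal S_\delta$ and $\mathcal S_\gamma$ be minimal nets at scales $\delta$ and $\gamma$. Round each admissible path to $\mathcal S_\delta$, which moves its integral by at most $\delta$. Fix one rounded path $\bar f$. Every rounded path $f$ then satisfies $\|f-\bar f\|_t\le4\gamma$.

For $f\in\mathcal S_\delta$, let $f^\gamma$ be a nearest point of $\mathcal S_\gamma$. Let $\mathbb G$ be isonormal on the span of the two nets, and set
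$$G_1=\max_{f\in\mathcal S_\delta}|\mathbb G(f-f^\gamma)|,\qquad G_2(u)=\max_{f\in\mathcal S_\gamma}\frac{|\mathbb G(f-\bar f_u)|}{\|f-\bar f_u\|},$$
with $0/0=0$.

The differences $f-f^\gamma$ have norm at most $\gamma$. Their entropy at scale $y\le\gamma$ is $O((y\vee\delta)^{-\beta})$, so $EG_1\lesssim W$ by (F2). The variable $G_2(u)$ is a maximum of at most $|\mathcal S_\gamma|$ absolute standard normal variables, so $EG_2(u)^2\lesssim\gamma^{-\beta}$.

By linearity and Cauchy–Schwarz, every rounded path satisfies
$$\Big|\mathbb G\Big(\int_0^t(f_u-\bar f_u)du\Big)\Big|\le G_1+5\gamma\Big\{\int_0^tG_2(u)^2du\Big\}^{1/2}.$$
The right side has expectation $\lesssim W+\gamma^{1-\beta/2}\le2W$. By Sudakov's inequality, the rounded integrals have $\delta$-entropy $O((W/\delta)^2)$. Undoing the rounding and moving the centers into $\mathcal C$ gives the result. ∎

**Lemma 4.** *Let $\gamma_n^-\le\epsilon\le1$. Let $\mathcal V$ be any fixed set of cumulative hazards of members of $\Lambda$, with $\log|\mathcal V|\lesssim n\epsilon^2$ and $\min_{H\in\mathcal V}\|H-H_o\|\le\epsilon$. Then (3.3) satisfies $E\|\hat H-H_o\|^2\lesssim\epsilon^2$.*

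*Proof.* By Lemma 1, $\log|\mathcal F_\epsilon|+\log|\mathcal D|\lesssim n\epsilon^2$. The function
$$\Pi(u,V)=\frac{dP_V}{d\nu}(V)\Pr(T\ge u\mid V)$$
is at least $1/K_2$ for $u\le t$ when $K_2$ is large. The oracle weights $w_i=Y_i(u)\psi(V_i)/\Pi(u,V_i)$ therefore satisfy the first constraint in (3.2). The variables $w_if(V_i)$ are independent and bounded, with mean $\langle\psi,f\rangle$ and variance $O(\|\psi\|^2)$.

Call a time $u$ *good* if (3.2) is feasible for every $\psi\in\mathcal D$. For large $K_3$, Bernstein's inequality shows that each fixed $u$ is good with probability at least $1-2e^{-n\epsilon^2}$. By Fubini's theorem and Markov's inequality, the remaining times have measure at most $\epsilon^2$, except with probability $2\epsilon^{-2}e^{-n\epsilon^2}$.

Bernstein's inequality also gives
$$\|\psi\|_n:=\Big\{\frac1n\sum_i\psi(V_i)^2\Big\}^{1/2}\lesssim\|\psi\|+\epsilon\qquad\text{for all }\psi\in\mathcal D,$$
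except with probability $2e^{-n\epsilon^2}$.

The chosen weights depend only on the covariates and the current risk set, so they are predictable. At a good time, approximating $\lambda_o(u,\cdot)$ by a member of $\mathcal F_\epsilon$ gives
$$\Big|\frac1n\sum_iw_i^\psi(u)\lambda_o(u,V_i)-\langle\psi,\lambda_o(u,\cdot)\rangle\Big|\le K_3\epsilon(\|\psi\|+\epsilon)+\epsilon(K_2\|\psi\|_n+\|\psi\|).$$
At all other times the left side is $O(1)$. Integrating over $u$ controls the distance between the compensator of $\hat L(\psi)$ and $\langle\psi,H_o\rangle$.

The martingale part of $\hat L(\psi)$ has jumps $O(1/n)$ and predictable variation $O(\|\psi\|_n^2/n)$. Applying (F3) and a union bound, we conclude that
$$\max_{\psi\in\mathcal D}\frac{|\hat L(\psi)-\langle\psi,H_o\rangle|}{\|\psi\|+\epsilon}\lesssim\epsilon$$
except with probability $O(\epsilon^{-2}e^{-n\epsilon^2})$. This probability is $O(\epsilon^2)$, because $n\epsilon^2$ is at least a positive power of $n$.

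Choose $H^*\in\mathcal V$ within $\epsilon$ of $H_o$. On the above event, the criterion in (3.3) is $O(\epsilon)$ at $H^*$, and hence at $\hat H$. Taking $\psi=\hat H-H^*$ gives $\|\psi\|^2\lesssim\epsilon(\|\psi\|+\epsilon)$, so $\|\psi\|\lesssim\epsilon$. Off this event the error is bounded. ∎

**Proof of Theorem 1.** We may take $n$ large. Apply Lemma 1(b) with $\delta=\epsilon/10$. Then apply Lemma 3 to each subclass, with $f^0=\hat\lambda$ and $\gamma=K_1\gamma_n+\epsilon$. This covers (3.1) by balls of radius $\epsilon/2$ and gives
$$\log|\mathcal V|\lesssim\epsilon^{-\beta'}+(W/\epsilon)^2.$$
The first term is at most $n\epsilon^2$. We check that $W\lesssim\sqrt n\,\epsilon^2$.

- If $\beta>2$, then $W\lesssim\epsilon^{1-\beta/2}\le\sqrt n\,\epsilon^2$, because $\epsilon\ge n^{-1/(2+\beta)}$.
- If $\beta=2$, then $W\lesssim\log n\le\sqrt n\,\epsilon^2$.
- If $\beta<2$, then $W\lesssim\gamma_n^{1-\beta/2}$. When $\gamma_n=\gamma_n'$, we have $\epsilon=\gamma_n$ and the first calculation applies. Otherwise
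$$n^{-1/2}\gamma_n^{1-\beta/2}=n^{-\frac12-\frac{s-v/2}{2s+v+1}}=n^{-\frac{2s+1/2}{2s+v+1}}\le\epsilon^2.$$

Thus $\log|\mathcal V|\lesssim n\epsilon^2$. By Lemma 2, $H_o$ belongs to (3.1) except with probability $O(\epsilon^2)$. Apply Lemma 4 conditionally on the first half of the sample. The theorem follows from A2 and $|\hat S-S_o|\le|\hat H-H_o|$. ∎

## Appendix B: Proofs of the Lower Bounds in Section 4

### B.1 Two reductions

Consider a finitely supported prior on $(\xi,g)$, where $\xi$ is uniform on $\{-1,1\}^N$, $g\in\mathcal H_v$ and $\|g\|_\infty\le\eta\le1$. Let $\mathcal I$ be the mutual information between $\xi$ and the sample. Put $K=\max_{z\in\mathcal Z}e^{\theta_o^\top z}$.

**Lemma 5.** *If $g,g'$ are independent draws from the prior given $\xi$, then*
$$\mathcal I\le O(n\eta^3)+\max_\xi\log E\Big[\exp\Big\{Kn\iint gg'\,du\,d\nu_X\Big\}\Bigm|\xi\Big].$$

*Proof.* Suppose that for each subject we observe $X_i$ and a Poisson process on $[0,1]$ with intensity $Ke^{g(u,X_i)}$. Draw $Z_i$ and $C_i$ from their known conditional laws, and retain each point with probability $e^{\theta_o^\top Z_i}/K$. Censoring the first retained point reproduces the survival data. It therefore suffices to bound the information in the Poisson experiment.

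Let $L_g$ be its likelihood ratio with respect to $g=0$. The exponential formula for Poisson processes gives
$$E_0L_gL_{g'}=\Big[\int\exp\Big\{K\int_0^1(e^g-1)(e^{g'}-1)du\Big\}d\nu_X\Big]^n.$$
The bracket equals $1+K\iint gg'+O(\eta^3)$. If $Q_\xi$ is the law of the observations given $\xi$, and $Q_0$ is their law under $g=0$, then
$$\mathcal I\le\max_\xi\mathrm{KL}(Q_\xi\|Q_0)\le\max_\xi\log E_0(dQ_\xi/dQ_0)^2=\max_\xi\log E[E_0L_gL_{g'}\mid\xi].$$
The inequality $1+y\le e^y$ completes the proof. ∎

**Lemma 6.** *Suppose that*
$$\int_0^te^{g(u,x)}du=t+F_\xi(x)+R(x),\qquad F_\xi=\sum_{i=1}^N\xi_if_i,$$
*where the $f_i$ are nonrandom and orthogonal in $L^2(\nu_X)$, with $\|f_i\|^2\le r^2/N$. There is a constant $c_1>0$ such that, for every estimator and every $\varsigma>0$, under the prior,*
$$\Pr\{|\hat S(V_0)-S_o(V_0)|\le c_1\varsigma r\}\le\frac12+\Pr\{|F_\xi(X_0)|\le3\varsigma r\}+\frac{4\sqrt{\mathcal I/N}}{\varsigma^2}+\frac{E\|R\|^2}{\varsigma^2r^2}.$$

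*Proof.* The map $y\mapsto\exp(-e^{\theta_o^\top z}y)$ has derivative at least $c_1$ in absolute value on $[0,e]$, uniformly in $z$. Clipping $\hat S$ to its range and inverting gives an estimator $\hat F$ with $|\hat F-F_\xi-R|\le|\hat S-S_o|/c_1$.

Marton's (1986) inequality states that any law $Q$ on $\{-1,1\}^N$ can be coupled with the uniform law at expected Hamming distance at most $\{N\,\mathrm{KL}(Q\|\mathrm{uniform})/2\}^{1/2}$. Apply it to the posterior of $\xi$. We obtain a uniform vector $\xi'$, independent of the sample and of $V_0$, whose expected Hamming distance from $\xi$ is at most $\sqrt{N\mathcal I}$. By orthogonality,
$$E\|F_\xi-F_{\xi'}\|^2\le4r^2\sqrt{\mathcal I/N}.$$

By Chebyshev's inequality, the probability in the lemma is at most $\Pr\{|\hat F-F_{\xi'}(X_0)|\le3\varsigma r\}$ plus the last two terms. The two events $\{|\hat F\pm F_{\xi'}(X_0)|\le3\varsigma r\}$ are equally likely. On their intersection, $|F_{\xi'}(X_0)|\le3\varsigma r$. This gives the first two terms. ∎

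Each construction below has an amplitude constant $\sigma$, and the law of $F_\xi(X_0)/r$ does not depend on $\sigma$. To establish (4.1) for a given $\delta\in(0,1/2]$, it is therefore enough to verify three conditions:

- **(B1)** $\limsup_n\Pr\{|F_\xi(X_0)|\le3\varsigma r\}\le\delta/2$ for some $\varsigma>0$.
- **(B2)** $\limsup_n\mathcal I/N\to0$ as $\sigma\to0$.
- **(B3)** $E\|R\|^2=o(r^2)$.

### B.2 Building blocks and time-constant alternatives

Fix an integer $\omega>\max_\ell\alpha_\ell$ and put $\varpi(y)=\sin^{2\omega}(\pi y)$. This is a 1-periodic trigonometric polynomial of degree $\omega$. Its restriction to $[0,1]$, extended by zero, is $C^\omega$.

We use two elementary observations.

*Scaling.* Suppose that, for some $b\le1$, the derivatives of each order $i\le\lceil\alpha\rceil$ of a function are bounded by $b^{\alpha-i}$. Then its $\alpha$-Hölder norm is $O(1)$. To see this, treat increments over distances smaller and larger than $b$ separately.

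*Relays.* Let $\alpha,\vartheta\in(0,1]$, and let $f$ be 1-Lipschitz and bounded by 1. Then $\vartheta^\alpha f(\cdot/\vartheta)$ has $\alpha$-Hölder norm at most 3. Take $f$ to be truncation to $[-1,1]$ when $\alpha_\ell\le1$, and use the identity map when $\alpha_\ell>1$. In this way layer $\ell$ can send $\vartheta y$ to $\vartheta^{\alpha_\ell\wedge1}y$ for all $|y|\le1$. We call this map a relay. If $\tilde d_\ell\ge2$, it may also be applied to the average of two inputs.

Unused components are always set to zero.

**Proposition 1.** *Fix $\ell\ge0$. Put $d'=v$ if $\ell=0$ and $d'=\tilde d_\ell$ otherwise. If $J_n\to\infty$ and $J_n\le n^{d'/(2\tilde\alpha_\ell+d')}$, then $\sqrt{J_n/n}$ is a lower rate, both for the uniform law on $[0,1]^d$ and for a uniform law on at most $J_n$ points.*

*Proof.* We use the usual bump construction, as in Schmidt-Hieber (2020). Set $1/h=\lfloor J_n^{1/d'}\rfloor$, $N=h^{-d'}$ and $\eta=\sigma\sqrt{N/n}\le\sigma h^{\tilde\alpha_\ell}$. Divide $[0,1]^{d'}$ into $N$ cubes of side $h$. On the $i$th cube, put
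$$g(u,x)=\eta\,\xi_i\prod_{j\le d'}\varpi(x_j/h).$$

The layers before $\ell$ pass on $x_1,\dots,x_{d'}$, which (2.2) permits. Layer $\ell$ outputs $c_0h^{\alpha_\ell}g/\eta$ for a small constant $c_0$, and the later layers are relays. The output is a fixed multiple of $h^{\tilde\alpha_\ell}g/\eta$. For small $\sigma$, shrinking the last layer shows that $g\in\mathcal H_v$.

For the finite design, use one point above the center of each cube. Under either design, take $F_\xi=tg$ and $r=t\eta\asymp\sigma\sqrt{J_n/n}$. The variable $|F_\xi(X_0)|/r$ has a fixed law with no atom at zero, which gives (B1). Lemma 5 gives $\mathcal I\lesssim n\eta^2=\sigma^2N$, which is (B2). Finally, $R=O(\eta^2)$ gives (B3). ∎

### B.3 Alternatives with hidden frequencies

**Proposition 2.** *Assume A4 and $s>v/2$. If $J_n\to\infty$ and $J_n\le n^{(v+1/2)/(2s+v+1)}$, then $\sqrt{J_n/n}$ is a lower rate, both for the uniform law on $[0,1]^d$ and for a uniform law on at most $J_n$ points.*

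We first describe the idea, for the largest $J_n$. Divide time and $v$ covariates into cells of side $h$. In each cell the log-hazard oscillates with amplitude of order $h^s$, at one of $k\asymp h^{-1/2}$ frequencies. A column of cells running through time contains about $k^2$ cells, and each frequency has one unknown sign throughout the column.

If we knew which $k$ or so cells used a given frequency, we could recover its sign. Without this knowledge, their signal is lost in the noise of the whole column. The resulting error in the time integral is $h^s/\sqrt k\asymp h^{s+1/4}$. Choosing the frequencies independently across cells would violate smoothness, so we choose them along a tree.

*Proof.* **Step 1: constants.** Put $D=v+1$ and $\Omega=2\omega+1$. Let $v'=v$ in case (i) of A4, and $v'=4$ in case (ii). Define $h$ and $\eta$ by
$$(9\Omega)^{v'}h^{-v-1/2}=J_n,\qquad\eta=\sigma(nh^D)^{-1/2}.$$
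Then $h\to0$ and $h\ge n^{-1/(2s+D)}$, so $\eta\le\sigma h^s$. The oscillation will be in the variable
$$\zeta(x)=(x_1,\dots,x_v)/h\ \text{ in case (i)},\qquad\zeta(x)=(x_{v+1},\dots,x_{v+4})\ \text{ in case (ii)}.$$

Fix an integer $\Gamma\ge1+10v/\delta$. For a large integer $b$, set $B=\Gamma b$ and $A=\lceil(4B^D)^{1/v'}\rceil$. In case (i), $D/v'+1=2+1/v<\alpha_0$. In case (ii), $D/v'\le v/2<s\le\alpha_0$. We can therefore fix $b$ so large that
$$A^{v'}\ge4B^D,\qquad 2AB\le b^{\alpha_0}\ \text{ in case (i)},\qquad2A\le b^{\alpha_0}\ \text{ in case (ii)}. \tag{B.1}$$
Let $L$ be the largest integer with $k:=A^{v'L}\le h^{-1/2}$. Then $L\to\infty$ and
$$k^2\le1/h<A^{2v'}k^2.$$

**Step 2: nested cubes.** Work in the coordinates $y=(y_0,y')=(u,x_1,\dots,x_v)/h$. A level-0 cube, called a *cell*, has side $l_0=1$. A level-$j$ cube has side $l_j=Bl_{j-1}+2b^j$. Its *core* is the concentric cube of side $Bl_{j-1}$, and is divided into $B^D$ cubes of level $j-1$. Thus
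$$B^j\le l_j\le B^j\{1+2/(\Gamma-1)\}.$$
Since $B^L\le k^{1/D}$, we have $hl_L\to0$.

As level-$L$ cubes, take all cubes of the grid $l_L\mathbb Z^D$ that fit in $[0,t/h]\times[0,1/h]^v$. All corners at all levels are integer points. Cells with the same projection on the $y'$ coordinates form a *column*, which we identify with that projection.

There are $N_c=(B^L\lfloor1/(hl_L)\rfloor)^v$ columns. Each contains $m=B^L\lfloor t/(hl_L)\rfloor$ cells. For large $n$,
$$t/2\le mh\le t,\qquad1-\delta/4\le N_ch^v\le1. \tag{B.2}$$

For the finite design, put $G=9\Omega A^L$ and place $G^{v'}$ points in each column. On these points, $\zeta$ modulo 1 runs through the midpoints of the grid of mesh $1/G$. In case (ii), place $y'$ at the center of the column. Set the unused covariates to zero.

This design has $N_cG^{v'}\le J_n$ points. Within each column, it integrates exactly every trigonometric polynomial in $\zeta$ of coordinate degree less than $G$. It has no mass outside the columns, so it needs (B.2) only with $\delta=1/2$. For this design we take $\Gamma=20v+1$, which makes it independent of $\delta$.

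**Step 3: the prior.** Give each cube $Q$ of levels $1,\dots,L$ an independent digit $a_Q$, uniform on $\{1,\dots,A\}^{v'}$. A cell $E$ with ancestors $Q_1\subset\dots\subset Q_L$ receives the label
$$a(E)=\sum_{j=1}^LA^{j-1}a_{Q_j}.$$
A label determines its digits. It is uniform on a set of $k$ integer vectors with coordinates in $[1,2A^L]$.

For each column $c$ and label $a$, draw an independent sign $\xi_{c,a}$, so that $N=kN_c\asymp h^{-v-1/2}$. Define
$$\varphi_{c,a}(x)=1\{y'\in c\}\prod_{i=1}^v\varpi(y_i)\,\cos\{2\pi\Omega a^\top\zeta(x)\}.$$
For $a\ne a'$, each of the vectors $\Omega(a\pm a')$ has a coordinate whose absolute value exceeds $2\omega$, the degree of $\varpi^2$. Hence the $\varphi_{c,a}$ are orthogonal under the continuous design. They are also orthogonal under the finite design, because $2\omega+4\Omega A^L<G$. In both cases $\|\varphi_{c,a}\|^2\le1/N_c$.

Set $g=0$ outside the cells. On a cell $E$ in column $c$, set
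$$g(u,x)=\tfrac12\eta\,\varpi(y_0)\,\xi_{c,a(E)}\,\varphi_{c,a(E)}(x). \tag{B.3}$$

**Step 4: membership in $\mathcal H_v$.** For each level-$j$ cube $Q$, with $j\ge1$, choose a smooth function $\chi_Q$ that equals 1 on the core and is supported inside $Q$. Choose it so that its derivatives of order $i$ are $O(b^{-ji})$. Let $y_Q'$ be the lower corner of the $y'$ projection of $Q$.

In case (i), define
$$\Phi=\sum_{j=1}^L\ \sum_{Q\text{ of level }j}A^{j-1}\chi_Q(y)\,a_Q^\top(y'-y'_Q).$$
In case (ii), define
$$\mathbf a=\sum_{j=1}^L\ \sum_{Q\text{ of level }j}A^{j-1}\chi_Q(y)\,a_Q,\qquad\Phi=\mathbf a^\top\zeta.$$
In either case, $\Phi-a(E)^\top\zeta$ is an integer on each cell $E$.

Put $\Psi=\xi_{c,a(E)}\arcsin\{\frac12\prod_{i=0}^v\varpi(y_i)\}$ on $E$, and $\Psi=0$ outside the cells. Then, everywhere,
$$g/\eta=\sin\Psi\,\cos(2\pi\Omega\Phi)=\tfrac12\{\sin(\Psi+2\pi\Omega\Phi)+\sin(\Psi-2\pi\Omega\Phi)\}. \tag{B.4}$$

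Consider the level-$j$ term of $\Phi$ in case (i), or of $\mathbf a$ in case (ii). Its summands have disjoint supports. Its $y$-derivatives of order $i$ are $O((AB)^jb^{-ji})$ and $O(A^jb^{-ji})$, respectively.

Multiply this term by $h^{\alpha_0}$ and return to the coordinates $(u,x)$. By (B.1), its derivatives of order $i$ become
$$O\big(2^{-j}(hb^j)^{\alpha_0-i}\big),\qquad\text{where }hb^j\le1.$$
By the scaling observation, its $\alpha_0$-Hölder norm is $O(2^{-j})$. Summing over $j$ shows that $h^{\alpha_0}\Phi$ in case (i), and $h^{\alpha_0}\mathbf a$ in case (ii), have bounded Hölder norm. The same is true of $h^{\alpha_0}\Psi$.

Let $\vartheta=c_0h^{\alpha_0}$ for a small constant $c_0$. We can now deliver the pair $\vartheta(\Psi\pm2\pi\Omega\Phi)$ to layer $\ell_1$.

- In case (i), the first layer outputs this pair.
- In case (ii), the first layer outputs $\zeta$ and small multiples of $h^{\alpha_0}\Psi$ and $h^{\alpha_0}\mathbf a$. These are nine components. Layer $\ell_0$ forms the pair using two fixed quadratic polynomials with small coefficients.

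All other layers between 0 and $\ell_1$ have smoothness above 1 and copy their inputs. Condition (2.2) provides the necessary widths.

Layer $\ell_1$ applies $z\mapsto\vartheta^{\alpha_{\ell_1}}\sin(z/\vartheta)$ to both inputs. The later layers are relays, and layer $\ell_2$ averages its two inputs first. By (B.4), the output is $c_0^{s/\alpha_0}h^sg/\eta$. If $\sigma\le c_0^{s/\alpha_0}$, shrinking the last layer yields $g$. Thus $g\in\mathcal H_v$, and its outer layers are nonrandom.

**Step 5: information.** Let $g,g'$ have the same signs and independent digits. Let $\mathcal O$ be the number of cells on which their labels agree. Orthogonality and (B.2) give
$$n\iint gg'\,du\,d\nu_X\le\frac{n\eta^2h}{N_c}\,\mathcal O\le2\sigma^2\mathcal O.$$

Within a level-$j$ cube, let $\mathcal O_j$ count the cells whose digits agree at all levels $1,\dots,j$. Then $\mathcal O_0=1$. With probability $A^{-v'}$, the variable $\mathcal O_j$ is a sum of $B^D$ independent copies of $\mathcal O_{j-1}$, and otherwise it is zero. Hence $z_j=E\exp(2K\sigma^2\mathcal O_j)-1$ satisfies
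$$z_j=A^{-v'}\{(1+z_{j-1})^{B^D}-1\}\le\frac{B^D}{A^{v'}}\,z_{j-1}\exp(B^Dz_{j-1}).$$

Take $\sigma$ so small that $B^Dz_0\le1/2$. By (B.1) and induction, $z_j\le z_{j-1}/2$. Multiplying the displayed inequalities therefore gives
$$z_L\le\Big(\frac{B^D}{A^{v'}}\Big)^Lz_0\exp(2B^Dz_0)\le ez_0\frac{B^{DL}}k.$$
There are $mN_c/B^{DL}$ cubes of level $L$, and their digits are independent. Since $m\le A^{2v'}k^2$,
$$\log E\exp(2K\sigma^2\mathcal O)\le ez_0\frac{mN_c}k\le eA^{2v'}z_0N.$$
Also, $n\eta^3\le\sigma^3h^{s-v-1}=o(N)$, because $s>1/2$. As $z_0=e^{2K\sigma^2}-1$, Lemma 5 proves (B2).

**Step 6: the time integral.** Let $\mu_c(a)$ be the fraction of cells in column $c$ with label $a$. Put
$$r=\frac{\eta mh}{2\sqrt k}\int_0^1\varpi,\qquad F_\xi=\frac r{\sqrt k}\sum_{c,a}\xi_{c,a}\varphi_{c,a}.$$
Each summand of $F_\xi$ has squared norm at most $r^2/N$. Moreover,
$$r^2\asymp\frac{\sigma^2}{nh^Dk}\asymp\frac{\sigma^2J_n}n.$$
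Integrating (B.3) gives the decomposition of Lemma 6, with
$$R=r\sqrt k\sum_{c,a}\{\mu_c(a)-1/k\}\,\xi_{c,a}\varphi_{c,a}+O(\eta^2).$$

The vector $\mu_c$ is an average of $m/B^L$ independent probability vectors, one for each level-$L$ cube that meets the column. Each has the uniform vector as its mean. Hence $E\sum_a\{\mu_c(a)-1/k\}^2\le B^L/m$. Since $m\asymp k^2$ and $B^L/k\le4^{-L}$,
$$\frac{E\|R\|^2}{r^2}\lesssim\frac{kB^L}m+k\eta^2\lesssim4^{-L}+h^{2s-1/2}\to0.$$
This proves (B3).

**Step 7: anticoncentration.** The point $X_0$ lies outside the columns with probability at most $\delta/4$. Given that it lies in column $c$,
$$\frac{F_\xi(X_0)}r=\Big\{\prod_{i=1}^v\varpi(X_{0i}/h)\Big\}\Big\{\frac1{\sqrt k}\sum_a\xi_{c,a}\cos(2\pi\Omega a^\top\zeta)\Big\}.$$
This conditional law does not depend on $c$. The first factor converges in law to an almost surely positive variable.

Given $X_0$, the second factor is a sum of independent centered terms bounded by $k^{-1/2}$. Its conditional variance is
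$$\frac12+\frac1{2k}\sum_a\cos(4\pi\Omega a^\top\zeta).$$
These cosines are orthogonal under both designs, since $8\Omega A^L<G$. The variance therefore tends to $1/2$ in $L^2$, and the Lindeberg theorem shows that the second factor converges in law to $N(0,1/2)$.

If the product is at most $3\varsigma$ in absolute value, then one of the factors is at most $\sqrt{3\varsigma}$ in absolute value. This gives (B1) for small $\varsigma$ and completes the proof. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Apply Proposition 1 to each layer, and then Proposition 2, each with the largest permitted $J_n$. The resulting lower rates are exactly the powers of $n$ that define $\rho_n$. Theorem 1 gives the matching upper bound. ∎

**Proof of Corollary 1.** In (a), every cumulative hazard is a bounded multiple of the section $\lambda(0,\cdot)\in\mathcal F$. In (b), the chain rule places the functions $x\mapsto\int_0^te^{g(u,x)}du$ in a fixed $\alpha_0$-Hölder ball, and $s=\alpha_0$.

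In both cases, the class of cumulative hazards has $\delta$-entropy $O(\delta^{-\beta}+\delta^{-\beta'})$. Lemma 4 therefore applies with $\epsilon=\gamma_n^-$ and $\mathcal V$ an $\epsilon$-net of this class. The alternatives of Proposition 1 are constant in time, so they give the lower bound in both cases.

In (c), the entropy bound for $\Lambda$ and Lemma 2 are unchanged. Hence $\exp(-\int_0^t\hat\lambda\,du)$ attains the rate $\gamma_n$. The proof of Proposition 1 now applies to the first layer with $d'=v+1$, which gives the matching lower bound. ∎

## Appendix C: Proofs for Section 5

**Proof of Theorem 3.** By Theorem 1 and Chebyshev's inequality, $\hat S(V_0)\pm C_0\rho_n/\sqrt\alpha$ is valid for a large constant $C_0$.

Conversely, apply (4.1) to the midpoint of a valid interval, with $r_n=\rho_n$ and $\delta=(1/2-\alpha)/2$. If the midpoint has error greater than $c_\delta\rho_n$, then the interval either misses the target or has length greater than $2c_\delta\rho_n$. Under some distribution in the model, the latter event therefore has probability at least $\delta-o(1)$. ∎

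**Proof of Theorem 4.** Choose the proposition, and the layer, corresponding to the dominant power in $\rho_n$. Applying it with $\min(J_n,n\rho_n^2)$ in place of $J_n$ gives the lower rate.

If $J_n/(n\rho_n^2)\to\infty$, Theorem 1 gives a risk of order at most $\rho_n=o(\sqrt{J_n/n})$, uniformly in $\nu$. Otherwise the ratio is bounded along a subsequence. Along that subsequence, the lower rate is of order $\sqrt{J_n/n}$. ∎
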